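# A Komlós–Major–Tusnády Approximation for the Periodogram of Nonlinear Time Series and Confidence Bands with Data-Driven Truncation Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the whole sequence of sample autocovariances of a stationary, possibly nonlinear, time series of length $T$ with its Gaussian limit. Twelve moments and polynomially decaying dependence suffice. Under this coupling, the partial sums of the periodogram over all Fourier frequencies stay within $O_P(\log^{7/2}T)$ of a Gaussian process. No coupling achieves $o_P(\log T)$. The same Gaussian sequence approximates the standardized lag-window estimators at all frequencies and all truncation lags $M$, with error $\sqrt{M/T}$ up to logarithms. This leads to confidence bands for the spectral density in which $M$ may be chosen from the data.

## 1. Introduction

We study how closely the second-order sample statistics of a stationary time series can be imitated, all at once, by a Gaussian process. Let $X_1,\dots,X_T$ be observed from a centered, strictly stationary process with autocovariances $\gamma(h)$ and spectral density $f$. Put $\widehat\gamma(\pm h)=T^{-1}\sum_{t=h+1}^TX_tX_{t-h}$, which is zero for $h\ge T$. The periodogram and the lag-window estimator with truncation lag $M$ are

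$$
I_T(\lambda)=\frac1{2\pi}\sum_{|h|<T}\widehat\gamma(h)e^{-ih\lambda},\qquad
\widehat f_M(\lambda)=\frac1{2\pi}\sum_{|h|\le M}w(h/M)\,\widehat\gamma(h)e^{-ih\lambda}.
$$

We write $F_T(\lambda)=\int_0^\lambda I_T$ and $F(\lambda)=\int_0^\lambda f$. The positive Fourier frequencies are $\lambda_k=2\pi k/T$, $1\le k\le N_T=\lfloor T/2\rfloor$.

Weak convergence of $\sqrt T(F_T-F)$ to a Gaussian process $\mathbb G$ is classical; see Grenander and Rosenblatt (1953), Brillinger (1969) and Dahlhaus (1988). It gives no limit law for $\widehat f_M$ when $M$ grows, so simultaneous inference for $f$ has been developed separately. Gumbel limits on coarse frequency grids were obtained by Woodroofe and Van Ness (1967), Liu and Wu (2010) and Yang and Zhou (2022). Chang et al. (2023) treat maxima for mixing series of growing dimension.

Our starting point is Kreiß, Leucht and Paparoditis (2024). They approximate the law of the maximal deviation over all Fourier frequencies by that of a Gaussian maximum, assuming more than sixteen moments and polynomially decaying dependence. For $M\sim T^{1/5}$ their rate is at best $T^{-2/35}$. Their bootstrap band covers $E\widehat f_M$ for one deterministic $M=o(T^{1/4})$.

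For independent data, such problems are handled together by the coupling of Komlós, Major and Tusnády (1975). We prove its spectral counterpart, up to the power of the logarithm:

$$
\max_{k\le N_T}\Big|2\pi\sum_{j=1}^k\big(I_T(\lambda_j)-f(\lambda_j)\big)-\sqrt T\,\mathbb G(\lambda_k)\Big|=O_P(\log^{7/2}T).\tag{1}
$$

Only twelve moments are needed. This differs from the time domain, where $m$ moments give the rate $o(T^{1/m})$ for partial sums and in general nothing better (Berkes, Liu and Wu, 2014).

For Gaussian white noise the ordinates in (1) are independent, and the classical theorem applies. For other Gaussian series, related results are the asymptotic equivalence theorem of Golubev, Nussbaum and Zhou (2010) and the Wasserstein bound of Ben Hariz, Bui and Esstafa (2026) for one spectral mean. We know of no published approximation of type (1) for nonlinear series.

Blocking in time would lose powers of $T$, so we proceed differently. We reveal the sample autocovariances through Gaussian noise, lag $h$ at speed $1/(1+h)$, and build the Gaussian sequence from the innovations. This is the stochastic localization of Eldan (2013). It was applied to independent sums by Eldan, Mikulincer and Zhai (2020) and by Fang et al. (2026), whose coupling is the closest to ours. The error is an integral of scores, which we represent by exchangeable pairs, following Bonis (2020), Fang and Koike (2023) and Zhang and Xie (2026). In place of their series expansion we use an exact identity with bounded weights, modelled on the acceptance rule of Barker (1965). It is then estimated through second-order resampling differences, in the spirit of Chatterjee (2008, 2009).

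Section 2 lists the assumptions. Section 3 states the coupling, the lower bound and the consequences for lag-window estimators. Confidence bands are the subject of Section 4, and Section 5 contains the proofs.

## 2. Set up and Assumptions

Dependence is measured as in Wu (2005). We write $\|X\|_q=(E|X|^q)^{1/q}$.

**Assumption 1:** $X_t=g(e_t,e_{t-1},\dots)$ for an i.i.d. sequence $(e_t)$, and $EX_t=0$. Let $X_k^{[0]}$ arise from $X_k$ on replacing $e_0$ by an independent copy. For some $m\ge12$ and $\alpha>3$, $\|X_0\|_m<\infty$ and

$$
\Theta_m:=\max\Big\{1,\ \sup_{k\ge0}(1+k)^\alpha\|X_k-X_k^{[0]}\|_m\Big\}<\infty .
$$

**Assumption 2:** $\inf_\lambda f(\lambda)>0$.

These are the conditions on the process in Kreiß, Leucht and Paparoditis (2024), with $m>16$ relaxed to $m\ge12$. The next condition is needed only for lag-window estimators.

**Assumption 3:** $w$ is even, Lipschitz on $[-1,1]$ and zero outside $[-1,1]$, and $w(0)=1$.

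For $h,k\ge0$ define

$$
W_h=\sqrt T\big(\widehat\gamma(h)-E\widehat\gamma(h)\big),\qquad
\Sigma(h,k)=\sum_{t\in\mathbb Z}\mathrm{Cov}(X_0X_{-h},X_tX_{t-k}).
$$

The limiting covariance $\Sigma$ includes the fourth-order cumulants. It is a bounded operator on $\ell^2$ (Lemma 3), and we allow it to be singular. Constants $c,C>0$ may depend on the process, on $\alpha$ and on $w$. They do not depend on $T$, on $m$, or on the weights considered.

## 3. Strong Gaussian Approximation for Spectral Estimators

For a finite set $\mathcal A$ of real sequences $a=(a_h)_{h\ge0}$ put

$$
|\mathcal A|_+^2=\sum_{h\ge0}(1+h)\max_{a\in\mathcal A}a_h^2,\qquad L=m+\log T+\log\#\mathcal A .
$$

Our main result provides one coupling that serves all such sets.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T\ge8$. On an extension of the probability space there is a centered Gaussian sequence $(G_h)_{h\ge0}$ with covariance $\Sigma$ such that*

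$$
\Big\|\max_{a\in\mathcal A}\Big|\sum_{h\ge0}a_h(W_h-G_h)\Big|\Big\|_{m/6}\le C\,\Theta_m^6\,\frac{L^3}{\sqrt T}\,|\mathcal A|_+\tag{2}
$$

*for every finite $\mathcal A$ with $|\mathcal A|_+<\infty$ and every $m\ge12$ with $\Theta_m<\infty$.*

Let $\mathbb G$ be the continuous version of

$$
\mathbb G(\lambda)=\frac{\lambda}{2\pi}G_0+\frac1\pi\sum_{h\ge1}\frac{\sin h\lambda}{h}G_h .
$$

Put $\mathcal E_T=\sup_{0\le\lambda\le\pi}|T(F_T-F)(\lambda)-\sqrt T\,\mathbb G(\lambda)|$, and let $\mathcal E_T'$ be the left side of (1).

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Under the coupling of Theorem 1,*

$$
\|\mathcal E_T\|_{m/6}+\|\mathcal E'_T\|_{m/6}\le C\Theta_m^6(m+\log T)^{7/2}.
$$

*(ii) There is $c>0$ such that $P(\min\{\mathcal E_T,\mathcal E_T'\}\ge c\log T)\to1$ under every sequence of couplings.*

The Gaussian counterpart of the standardized lag-window estimator is

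$$
\xi_M(\lambda)=\frac1{2\pi\sqrt M}\sum_{|h|\le M}w(h/M)\,G_{|h|}\cos h\lambda .
$$

Let $\Delta_M=\sup_\lambda\big|\sqrt{T/M}\,(\widehat f_M-E\widehat f_M)(\lambda)-\xi_M(\lambda)\big|$.

**Theorem 3.** *Let Assumptions 1 to 3 hold. Under the coupling of Theorem 1,*

$$
\Big\|\max_{1\le M<T}\sqrt{T/M}\;\Delta_M\Big\|_{m/6}\le C\Theta_m^6(m+\log T)^{7/2}.\tag{3}
$$

*Moreover, for $C\le M<T$,*

$$
\begin{aligned}
&\sup_x\Big|P\Big(\max_{k\le N_T}\sqrt{T/M}\,|\widehat f_M(\lambda_k)-E\widehat f_M(\lambda_k)|\le x\Big)-P\Big(\max_{k\le N_T}|\xi_M(\lambda_k)|\le x\Big)\Big|\\
&\qquad\le C\Big(\Theta_m^6(m+\log T)^{7/2}\sqrt{M/T}\Big)^{m/(m+6)}.
\end{aligned}\tag{4}
$$

**Remark 1.**

(i) Integration by parts gives, simultaneously for all $\phi$ of bounded variation,

$$
\Big|\sqrt T\int_0^\pi\phi\,(I_T-f)-\int_0^\pi\phi\,d\mathbb G\Big|\le\big(|\phi(\pi)|+\mathrm{TV}(\phi)\big)\frac{\mathcal E_T}{\sqrt T}.
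$$

Thus the coupling also covers spectral means and smoothed periodograms.

(ii) The weight $1+h$ in (2) has the correct order. Take standard Gaussian white noise, $2\le M\le T/2$ and $a_h=M^{-1/2}1\{1\le h\le M\}$. Then $\langle a,W\rangle$ is a quadratic form whose matrix $A$ has entries $\frac12(MT)^{-1/2}1\{1\le|t-u|\le M\}$. Its third moment is $8\operatorname{tr}A^3\ge c\sqrt{M/T}$, and its fourth moment is bounded. The identity $x^3-y^3=(x-y)(x^2+xy+y^2)$ gives $\|\langle a,W-G\rangle\|_2\ge c\sqrt{M/T}$ for every coupling.

**Remark 2.**

(i) For $M\sim T^{1/5}$, the bound (4) is $T^{-4/15}$ up to logarithms with twelve moments. If $\Theta_m$ grows polynomially in $m$, the choice $m=12+\log T$ gives $T^{-2/5}$ up to logarithms. For fixed $m$, the bound vanishes whenever $M=o(T/\log^7T)$.

(ii) Theorem 2 leaves a gap between $\log T$ and $\log^{7/2}T$. We do not claim that twelve moments are necessary. The lower bounds concern couplings, not the distance in (4).

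## 4. Confidence Bands for the Spectral Density

Let $\mathcal M$ be a deterministic set of truncation lags with smallest element $M_-$ and largest element $M_+$. Fix $\tau\in(0,1)$. The following procedure estimates no covariance matrix and needs no second bandwidth.

**Step 1.** With independent standard normal $Z_0,\dots,Z_{M_+}$, form

$$
\xi_M^*(\lambda)=M^{-1/2}\Big(\sqrt2Z_0+2\sum_{h=1}^Mw(h/M)Z_h\cos h\lambda\Big).
$$

**Step 2.** Let $q^*$ be the $(1-\tau)$-quantile of $\max_{M\in\mathcal M}\sup_\lambda|\xi^*_M(\lambda)|$.

**Step 3.** For $M\in\mathcal M$ and $\lambda\in[0,\pi]$ set

$$
\mathcal C_M(\lambda)=\bigg[\frac{\widehat f_M(\lambda)}{1+q^*\sqrt{M/T}},\ \frac{\widehat f_M(\lambda)}{1-q^*\sqrt{M/T}}\bigg].
$$

**Theorem 4.** *Let Assumptions 1 to 3 hold with $m$ fixed. Suppose that $M_-/\log^2T\to\infty$ and $M_+\log^7T/T\to0$. Then*

$$
P\big(E\widehat f_M(\lambda)\in\mathcal C_M(\lambda)\text{ for all }\lambda\in[0,\pi],\ M\in\mathcal M\big)
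=1-\tau+O\bigg(\frac{\log T}{\sqrt{M_-}}+\Big(\frac{M_+\log^7T}{T}\Big)^{\frac m{2m+12}}\bigg).
$$

*If also $|1-w(u)|\le Cu^2$, the same holds with $f$ in place of $E\widehat f_M$, with the additional error $O(\sqrt{T\log T}\,M_-^{-5/2})$.*

**Remark 3.** Suppose that $|1-w(u)|\le Cu^2$ and $M_-^5/(T\log T)\to\infty$. Let $\widehat M(\lambda)\in\mathcal M$ be selected by any rule, which may depend on the data and on the frequency. Then $\mathcal C_{\widehat M(\lambda)}(\lambda)$ is a simultaneous band for $f$ with asymptotic level at least $1-\tau$. Its relative width is $O(\{\widehat M(\lambda)\log T/T\}^{1/2})$.

## 5. Auxiliary Lemmas and Proofs

Assumptions 1 and 2 are in force. Fix $m$ and $\mathcal A$, and write $\Theta=\Theta_m$ and $p=m/6\ge2$.

For a random variable $\Phi$ depending on $a\in\mathcal A$, put $\|\Phi\|_q^*=\|\max_a|\Phi|\|_q$. For a deterministic array $b$ depending on $a$, let $\bar b$ be the entrywise maximum of its absolute values. Since $\#\mathcal A\le e^L$,

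$$
\|\Phi\|_q^*\le e\max_a\|\Phi\|_L\qquad(q\le L).\tag{5}
$$

In particular, centered Gaussian variables with variances at most $\sigma^2$ satisfy $\|\Phi\|_q^*\le C\sqrt L\sigma$.

We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the operator norm. Put

$$
\Lambda=\operatorname{diag}(1+h),\qquad[\Lambda,B]=\Lambda B-B\Lambda,\qquad|b|_\pm^2=\sum_h(1+|h|)^{\pm1}b_h^2 .
$$

The symmetrization of $(b_h)_{h\ge0}$ is given by $b^{\rm s}_0=b_0$ and $b^{\rm s}_{\pm h}=b_h/2$ for $h\geq1$.

Let $\delta(t)=(1+|t|)^{-3}$ and $\nu(t)=(1+|t|)^{-2}$, either on $\mathbb Z$ or on $\mathbb Z_T=\mathbb Z/T\mathbb Z$ with the cyclic distance. Then

$$
\nu*\nu\le C\nu,\qquad\sum_t\min\{\delta(t),\delta(t-v)\}+\sum_t\min\{\delta(t),\delta(v)\}\le C\nu(v).\tag{6}
$$

If $\Phi$ is a function of independent variables $\omega_j$, then $\Phi^{[j]}$ is its value after resampling $\omega_j$, and $\nabla_j\Phi=\Phi-\Phi^{[j]}$. Its martingale differences are $\mathcal P_j\Phi=E[\nabla_j\Phi\mid\omega_i,\,i\le j]$. We often use the product rule $\nabla_j(\Phi_1\Phi_2)=(\nabla_j\Phi_1)\Phi_2^{[j]}+\Phi_1\nabla_j\Phi_2$.

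The first lemma collects bounds of a standard type; compare Pinelis (1994) and Liu and Wu (2010).

**Lemma 1.** *(i) For $2\le q\le m$,*

$$
\|\Phi-E\Phi\|_q^*\le C\sqrt L\Big(\sum_j(\|\mathcal P_j\Phi\|_q^*)^2\Big)^{1/2}\le C\sqrt L\Big(\sum_j(\|\nabla_j\Phi\|_q^*)^2\Big)^{1/2}.
$$

*If $\Phi$ also depends on an independent variable $\zeta$, the same holds for $\Phi-E[\Phi\mid\zeta]$.*

*(ii) Let $(X_t)$ be any centered sequence on $\mathbb Z$ or $\mathbb Z_T$ with $\|\nabla_jX_t\|_m\le\Theta\delta(t-j)$. Let $A$ be symmetric with rows bounded in $\ell^1$. Then*

$$
\Big\|\sum_tc_tX_t\Big\|_m^*\le C\sqrt L\,\Theta|\bar c|,\qquad
\Big\|\sum_{t,u}A_{tu}\nabla_j(X_tX_u)\Big\|_{m/2}^*\le C\sqrt L\,\Theta^2\sum_t\delta(t-j)|\bar A_{t\cdot}|.
$$

*If $A$ is finitely supported, then $\|\sum_{t,u}A_{tu}(X_tX_u-EX_tX_u)\|_{m/2}^*\le CL\Theta^2|\bar A|$.*

*Proof.* (i) Up to a factor $e$, the maximum norm on $\mathbb R^{\mathcal A}$ equals the $\ell^L$ norm. For $\varphi(t)=E|\Phi+td|_{\ell^L}^q$, differentiation and Hölder's inequality give

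$$
\varphi''\le q(q+L)\,\varphi^{1-2/q}\,\|d\|^2_{L^q(\ell^L)} .
$$

Hence $(\varphi^{2/q})''\le4L\|d\|^2_{L^q(\ell^L)}$. If $E[d\mid\Phi]=0$, then $\varphi'(0)=0$, so $\|\Phi+d\|^2\le\|\Phi\|^2+2L\|d\|^2$ in $L^q(\ell^L)$. Iterate over the martingale differences. A variable $\zeta$ is placed in the initial $\sigma$-field.

(ii) The first bound follows from (i) and Young's inequality. The second sum equals $\sum_t\nabla_jX_t\sum_uA_{tu}(X_u+X_u^{[j]})$, and the first bound applies to the inner sum. Another use of (i) and Young's inequality gives the last bound. ∎

The next lemma is a crude form of Meyer's inequality for the Gaussian divergence. We prove it by the Maurey–Pisier rotation.

**Lemma 2.** *Let $Z$ be standard normal in $\mathbb R^n$. Let $v:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $|v|\le A_0$, $|Dv|\le A_1$ and $|\operatorname{div}v|\le A_2$. For $q\ge2$,*

$$
\|\langle Z,v(Z)\rangle\|_q\le C\big(\sqrt q\,A_0+q\log(2n)A_1+A_2\big).
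$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $E'$ integrate over it. Put $Z_\theta=Z\cos\theta+Z'\sin\theta$, $Z'_\theta=-Z\sin\theta+Z'\cos\theta$ and

$$
\varphi(\theta)=E'\big[\langle Z,v(Z_\theta)\rangle-\cos\theta\,\operatorname{div}v(Z_\theta)\big].
$$

Integration by parts in $Z'$ gives

$$
E'\langle Z'_\theta,v(Z_\theta)\rangle=-\varphi(\theta)\sin\theta,\qquad
E'\langle Z_\theta,v(Z_\theta)\rangle=\varphi(\theta)\cos\theta+E'\operatorname{div}v(Z_\theta).
$$

Differentiating the first identity and inserting the second, we find

$$
-\varphi'(\theta)\sin\theta=E'\big[\langle Z'_\theta,Dv(Z_\theta)Z'_\theta\rangle-\operatorname{div}v(Z_\theta)\big].
$$

Given $Z_\theta$, the bracket is a centered Gaussian quadratic form. Its $L^q$ norm is therefore at most $CqA_1$, and $\|\varphi(1/n)-\varphi(\pi/2)\|_q\le Cq\log(2n)A_1$. Next, $\varphi(\pi/2)=\langle Z,Ev(Z)\rangle$ has norm at most $\sqrt qA_0$. Finally,

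$$
|\langle Z,v(Z)\rangle-\varphi(1/n)|\le n^{-1}A_1|Z|(|Z|+\sqrt n)+A_2,
$$

and the right side has norm at most $CqA_1+A_2$. ∎

Let $\Pi$ be the orthogonal projection of $\ell^2$ onto $\ker\Sigma$.

**Lemma 3.** *(i) $\Sigma=\Sigma_0+\kappa$, where*

$$
\Sigma_0(h,k)=4\pi\int_{-\pi}^\pi f^2(\lambda)\cos h\lambda\cos k\lambda\,d\lambda,\qquad|\kappa(h,k)|\le C(1+h+k)^{1-\alpha}.
$$

*(ii) The kernel of $\Sigma$ is finite-dimensional, and its elements satisfy $|\Lambda y|\le C|y|$. Moreover, $cI\le\Sigma+\Pi\le CI$ and $\|[\Lambda,\Sigma+\Pi]\|\le C$.*

*(iii) For $y\in\ker\Sigma$, $\|\langle y,W\rangle\|_p\le CL\Theta^2T^{-1/2}|y|$.*

*Proof.* (i) Split four time points at their largest gap, of length $n$. Let $\Phi_1$ be a product of observations before the gap and $\Phi_2$ a product of observations after it. Then

$$
|\mathrm{Cov}(\Phi_1,\Phi_2)|\le\sum_j\|\mathcal P_j\Phi_1\|_2\|\mathcal P_j\Phi_2\|_2\le C(1+n)^{-\alpha}.
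$$

The fourth cumulant is a sum of terms that each contain such a covariance as a factor. Hence

$$
|\mathrm{cum}(X_{t_1},\dots,X_{t_4})|\le C\big(1+\max_{i,j}|t_i-t_j|\big)^{-\alpha}.\tag{7}
$$

Summing over $t$ gives the bound on $\kappa$. The remaining part of $\Sigma(h,k)$ is $(\gamma*\gamma)(h-k)+(\gamma*\gamma)(h+k)=\Sigma_0(h,k)$.

(ii) By Parseval's identity and Assumption 2, $cI\le\Sigma_0\le CI$. Since $\alpha>3$, the matrix $\Lambda\kappa$ is Hilbert–Schmidt. So $\Sigma\geq0$ is a compact perturbation of an invertible operator. Its kernel is therefore finite-dimensional, and $\Sigma+\Pi$ is invertible.

Let $\Lambda_n=\min(\Lambda,n)$. Since $\sum_j|j||(\gamma*\gamma)(j)|<\infty$, the Schur test bounds $[\Lambda_n,\Sigma_0]$ uniformly in $n\le\infty$. If $\Sigma y=0$, then

$$
c|\Lambda_ny|\le|\Sigma_0\Lambda_ny|\le|\Lambda_n\kappa y|+C|y|\le C|y|.
$$

Let $n\to\infty$. It follows that $\Lambda\Pi$ is bounded, which completes the commutator bound.

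(iii) Orthogonality of martingale differences gives

$$
\Sigma(h,k)=E[\mathsf D_h\mathsf D_k],\qquad\mathsf D_h=\sum_t\mathcal P_0(X_tX_{t-h}).\tag{8}
$$

Let $y\in\ker\Sigma$ and $|y|=1$. By (ii), $y\in\ell^1$. So (8) shows that $\sum_{t,u\in\mathbb Z}y^{\rm s}_{t-u}\mathcal P_j(X_tX_u)=0$ for every $j$. Now $\sqrt T\,\mathcal P_j\langle y,W\rangle$ is the same sum restricted to $[1,T]^2$. It vanishes for $j>T$. For $j\le0$, its $L^{m/2}$ norm is at most $C\sqrt L\Theta^2\nu(j)$ by Lemma 1(ii).

For $1\le j\le T$ we bound instead the sum over the complement of $[1,T]^2$. Since $|\Lambda y|\le C$, row $t$ of that array has norm at most $C/(1+\operatorname{dist}(t,\mathbb Z\setminus[1,T]))$. Lemma 1(ii) gives the bound $C\sqrt L\Theta^2/\min(j,T+1-j)$. These bounds are square summable uniformly in $T$, and Lemma 1(i) applies. ∎

We now wrap the series around a circle. Let $H=\lfloor T/8\rfloor$ and $X'_t=E[X_t\mid e_t,\dots,e_{t-H}]$. For $t\in\mathbb Z_T$, let $Y_t$ be the same function of $e_t,\dots,e_{t-H}$, with indices reduced modulo $T$ to $\{1,\dots,T\}$. Lemma 1(ii) applies to $Y$. Put

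$$
V_h=T^{-1/2}\sum_{t\in\mathbb Z_T}(Y_tY_{t-h}-EY_tY_{t-h})\quad(0\le h\le H),\qquad S=\sum_{t\in\mathbb Z_T}Y_t .
$$

**Lemma 4.** *(i) $\|\langle a,W\rangle-\sum_{h\le H}a_hV_h\|_p^*\le CL\Theta^2T^{-1/2}|\mathcal A|_+$.*

*(ii) For $h,k\le H$, $|\mathrm{Cov}(V_h,V_k)-\Sigma(h,k)|\le C/T$ and $|\mathrm{Cov}(S^2,V_k)|\le C\sqrt T$.*

*Proof.* (i) The lags $h>H$ of $\langle a,W\rangle$ give a quadratic form with $|\bar A|^2\le\sum_{h>H}\bar a_h^2$. The products in $\sum a_hV_h$ that wrap around the circle give one with $|\bar A|^2\le T^{-1}\sum_hh\bar a_h^2$. Both quantities are at most $C|\mathcal A|_+^2/T$, so Lemma 1(ii) handles these parts.

What remains is the centered version of

$$
T^{-1/2}\sum_{t=1}^T(X_t-Y_t)\sum_{1\le u\le T,\ |t-u|\le H}a^{\rm s}_{t-u}(X_u+Y_u).
$$

Let $n=\min(t-1,H)$. Then $X_t$ and $Y_t$ have the same conditional expectation given $e_t,\dots,e_{t-n}$. Hence $\|X_t-Y_t\|_m\le2\Theta\sum_{k>n}\delta(k)$, and $\sum_t\|X_t-Y_t\|_m\le C\Theta$. Lemma 1(ii) bounds the inner sums by $C\sqrt L\Theta|\bar a|$.

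(ii) Since $4H+1\le T$, $\mathrm{Cov}(V_h,V_k)$ is exactly $\Sigma(h,k)$ computed for $X'$. We have $\|X_0-X_0'\|_4\le CT^{-2}$. So passing from $X$ to $X'$ changes $\mathsf D_h$ in (8) by at most $C\sum_t\min\{\delta(t),T^{-2}\}\le C/T$ in $L^2$. This proves the first bound. Next,

$$
T^{-1/2}\mathrm{Cov}(S^2,V_k)=2\,\mathrm{Cov}(S,Y_0)^2+\sum_{t,u}\mathrm{cum}(Y_t,Y_u,Y_0,Y_{-k}).
$$

A nonzero cumulant here involves an arc of at most $4H+1$ innovations, so it is a cumulant of $X'$. Since (7) also holds for $X'$, the right side is bounded. ∎

From now on, matrices acting on $\mathbb R^{H+1}$ are restricted to the indices $0,\dots,H$. Let $K$ be this restriction of $\Sigma+\Pi$, and let $R_s=(\Lambda+sK)^{-1}$ for $s\geq0$.

**Lemma 5.** *Let $\mathcal A\subset\mathbb R^{H+1}$, $b_s=R_sKR_s\Lambda a$ and $c_s=R_s\Lambda a$. Then each of*

$$
(1+s)^{1/2}|\bar c_s|,\qquad(1+s)|b_s|_+,\qquad(1+s)^{3/2}|\bar b_s|,\qquad(1+s)^2|b_s|_-
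$$

*is at most $C|\mathcal A|_+$.*

*Proof.* By Cauchy–Schwarz, $(By)_h^2\le C\sum_k(1+|h-k|)^2B_{hk}^2\,\bar y_k^2$ for any matrix $B$. Summing over $h$ gives

$$
|\overline{By}|\le C\big(\|B\|+\|[\Lambda,B]\|\big)|\bar y|.\tag{9}
$$

We take $y=\Lambda^{1/2}a$, so that $|\bar y|=|\mathcal A|_+$. From $\Lambda+sK\ge\Lambda+csI$ we get $\|R_s\|\le C(1+s)^{-1}$ and $\|R_s\Lambda^{1/2}\|\le C(1+s)^{-1/2}$. Also $[\Lambda,R_s]=-sR_s[\Lambda,K]R_s$. These facts, the Leibniz rule for commutators and (9) give the first three bounds.

For the last one we may assume $s\ge1$, and we use

$$
s^2\Lambda^{-1/2}R_sKR_s\Lambda^{1/2}=\big(\Lambda^{-1/2}K^{-1}\Lambda^{1/2}\big)\big(I-\Lambda^{1/2}R_s\Lambda^{1/2}\big)^2 .
$$

The second factor has norm at most one. The squared norm of the first is the spectral radius of $\Lambda^{-1}K^{-1}\Lambda K^{-1}$. This is bounded, because $[\Lambda,K^{-1}]=-K^{-1}[\Lambda,K]K^{-1}$ is bounded. ∎

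The next lemma is the core of the proof. Its left side would vanish if $V$ were Gaussian with covariance $\Sigma$.

**Lemma 6.** *Let $0<s\le T/L^2$ and $\Xi=s\Lambda^{-1}$. Let $\zeta\sim\mathcal N(0,\Xi)$ be independent of $V$, and put $\eta=\Xi V+\zeta$. For deterministic vectors $b\in\mathbb R^{H+1}$ depending on $a$,*

$$
\big\|E[\langle b,V-\Sigma\zeta\rangle\mid\eta]\big\|_p^*\le\frac{C\Theta^6L^2}{\sqrt T}\Big\{\Big(\sqrt s+\frac{L^2s}{\sqrt T}\Big)|\bar b|+s\max_a|b|_-+\max_a|b|_+\Big\}.
$$

*Proof.* Write $\Xi_k=s/(1+k)$ and $|x|_\Xi^2=\sum_k\Xi_kx_k^2$. Put

$$
\epsilon^2=\frac{\operatorname{tr}\Xi}T\le\frac{sL}T\le\frac1L,\qquad\pi_k=\frac{\Xi_k}{\operatorname{tr}\Xi}\le\frac1{1+k},\qquad\chi=\sqrt L\,\epsilon+L^2\epsilon^2 .
$$

*Step 1: Removing frequency zero.* On $\mathbb Z_T$ let $\beta=b^{\rm s}-T^{-1}\sum_hb_h$. This sequence is even and sums to zero. Moreover,

$$
|\bar\beta|\le2|\bar b|,\qquad|\beta|_-\le|b|_-+C\sqrt L\,|b|_1/T,\qquad|b|_1\le\sqrt L\,|b|_+ .
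$$

Define

$$
Q=T^{-1/2}\sum_{t,u}\beta_{t-u}(Y_tY_u-EY_tY_u)=\langle b,V\rangle-T^{-3/2}(S^2-ES^2)\sum_hb_h .
$$

By Lemma 1(ii), $\|S^2\|_p\le CL\Theta^2T$. By Lemma 4(ii), the entries of $E[QV]-\Sigma b$ are bounded by $C|b|_1/T$. So replacing $\langle b,V-\Sigma\zeta\rangle$ by $Q-\langle E[QV],\zeta\rangle$ costs at most $CL\Theta^2T^{-1/2}\max_a|b|_1$. It suffices to prove

$$
\big\|E[\,Q-\langle E[QV],\zeta\rangle\mid\eta]\big\|_p^*\le C\Theta^6L\big(\chi|\bar\beta|+\sqrt T\epsilon^2\max_a|\beta|_-\big).\tag{10}
$$

*Step 2: An exact identity.* Let $e'$ be an independent copy of $e=(e_j)_{j\in\mathbb Z_T}$. Fix $\theta\in[0,1]$. Independently for each $j$, let $\tilde e_j$ equal $e_j$ with probability $\theta$, and a further independent copy otherwise. From here on, $\nabla_j$ resamples the triple $\omega_j=(e_j,e_j',\tilde e_j)$. All estimates below are uniform in $\theta$.

Let $\tilde e^{\,i,+}$ and $\tilde e^{\,i,-}$ be $\tilde e$ with coordinate $i$ set to $e_i$ and to $e_i'$, respectively. Let $V^{(i)}$ be $V$ with $e_i$ replaced by $e_i'$. Put

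$$
D_i=Q(\tilde e^{\,i,+})-Q(\tilde e^{\,i,-}),\qquad x_i=V-V^{(i)} .
$$

Swapping $e_i$ and $e_i'$ exchanges $V$ with $V^{(i)}$ and changes the sign of $D_i$. Differentiating $E_\theta[Q(\tilde e)\mid e]$ in $\theta$, and then using the swap, gives

$$
Q=\int_0^1\sum_iE_\theta[D_i\mid e]\,d\theta,\qquad E[QV]=\frac12\int_0^1\sum_iE_\theta[D_ix_i]\,d\theta .\tag{11}
$$

Let $n_v$ be the density of $\mathcal N(\Xi v,\Xi)$. Set $z_i=\langle\zeta,x_i\rangle$, $\ell_i=z_i+\frac12|x_i|_\Xi^2$ and $\psi(z)=\tanh(z/2)$. Then $\ell_i=\log\{n_V(\eta)/n_{V^{(i)}}(\eta)\}$, so

$$
\psi_i:=\psi(\ell_i)=\frac{n_V(\eta)-n_{V^{(i)}}(\eta)}{n_V(\eta)+n_{V^{(i)}}(\eta)} .
$$

For bounded measurable $\phi$, the swap shows that

$$
E[D_i(1-\psi_i)\phi(\eta)]=E\Big[D_i\int\phi\,\frac{2n_Vn_{V^{(i)}}}{n_V+n_{V^{(i)}}}\Big]=0 .
$$

Hence $E[D_i\mid\eta]=E[D_i\psi_i\mid\eta]$. Put $\Psi=\sum_iD_i\psi_i$ and $\rho=\psi_0-z_0/2$. By (11) and invariance under rotations of $\mathbb Z_T$,

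$$
E[\,Q-\langle E[QV],\zeta\rangle\mid\eta]=\int_0^1E_\theta\Big[\big(\Psi-E_\theta[\Psi\mid\zeta]\big)+T\,E_\theta[D_0\rho\mid\zeta]\ \Big|\ \eta\Big]d\theta .\tag{12}
$$

By Jensen's inequality, we only need to bound the two terms inside the outer conditional expectation.

*Step 3: First and second differences.* Let $\tilde Y=Y(\tilde e)$ and $Y_i^\pm=Y(\tilde e^{\,i,\pm})$. Put

$$
d_i=Y_i^+-Y_i^-,\qquad\sigma_i=Y_i^++Y_i^-,\qquad r_i=\sigma_i-2\tilde Y .
$$

Both $d$ and $r$ satisfy

$$
\|d_{i,t}\|_m\le C\Theta\delta(t-i),\qquad\|\nabla_jd_{i,t}\|_m\le C\Theta\min\{\delta(t-i),\delta(t-j)\}.\tag{13}
$$

Since $\beta$ is even, $\sqrt TD_i=\sum_{t,u}\beta_{t-u}d_{i,t}\sigma_{i,u}$. Therefore

$$
\sqrt T\,\nabla_jD_i=N_{ij}+2\sum_{t,u}\beta_{t-u}d_{i,t}\nabla_j\tilde Y_u,\tag{14}
$$

where $N_{ij}=\sum_{t,u}\beta_{t-u}\{(\nabla_jd_{i,t})\sigma_{i,u}^{[j]}+d_{i,t}\nabla_jr_{i,u}\}$. Lemma 1(ii) bounds $\sum_u\beta_{t-u}\sigma_{i,u}$. In the term with $r$ we use $|\beta_{t-u}|\le|\bar\beta|$. With (6) and (13), this gives

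$$
\|D_i\|_{m/2}^*\le C\Theta^2\sqrt{L/T}\,|\bar\beta|,\qquad\|N_{ij}\|_{m/2}^*\le C\Theta^2\sqrt L\,|\bar\beta|\,\nu(i-j).\tag{15}
$$

The coordinate $x_{i,k}$ has the same form as $D_i$, with $e$ in place of $\tilde e$ and $\frac12(1_{\{k\}}+1_{\{-k\}})$ in place of $\beta$. Let $\nu_k(v)=\nu(v)+\nu(v-k)+\nu(v+k)$. Hölder's inequality and the analogue of (14) give

$$
\|x_{i,k}\|_{m/2}\le C\Theta^2T^{-1/2},\qquad\|\nabla_jx_{i,k}\|_{m/2}\le C\Theta^2T^{-1/2}\nu_k(i-j).\tag{16}
$$

Put $\mu=\sum_k\pi_k\nu_k$, so that $|\mu|_1\le C$. Given the $\omega$'s, $z_i$ is Gaussian with variance $|x_i|_\Xi^2$. Also $|\psi_i|\le|z_i|+|x_i|_\Xi$. Hence

$$
\big\||x_i|_\Xi\big\|_{m/2}\le C\Theta^2\epsilon,\qquad\|\psi_i\|_{m/2}\le C\Theta^2\chi .\tag{17}
$$

By Taylor's formula,

$$
\nabla_j\psi_i=\psi'(\ell_i)\nabla_jz_i+\varrho_{ij},\qquad|\varrho_{ij}|\le|\nabla_jz_i|^2+\big|\nabla_j|x_i|_\Xi^2\big| .\tag{18}
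$$

Write $\|\cdot\|_{L,\zeta}$ for the $L^L$ norm with respect to $\zeta$ alone. Then

$$
\|\varrho_{ij}\|_{L,\zeta}\le CL\sum_k\Xi_k|\nabla_jx_{i,k}|\big(|x_{i,k}|+|x_{i,k}^{[j]}|\big),
$$

and (16) yields

$$
\big\|\,\|\varrho_{ij}\|_{L,\zeta}\big\|_{m/4}\le C\Theta^4L\epsilon^2\mu(i-j).\tag{19}
$$

*Step 4: Weighted sums of $\nabla_j\psi_i$.* Fix $j$. Let $c_i$ be functions of $a$, the $\omega$'s and the resampled $\omega_j$, but not of $\zeta$. Let $(q,q')$ be $(m,m/5)$ or $(m/2,m/6)$. We claim that

$$
\Big\|\sum_ic_i\nabla_j\psi_i\Big\|_{q'}^*\le C\Theta^4\chi\,\mathsf c,\qquad\mathsf c^2:=\sum_i\mu(i-j)(\|c_i\|_q^*)^2 .\tag{20}
$$

By (19), the remainders in (18) contribute at most $C\Theta^4L\epsilon^2\mathsf c$. Writing $\zeta=\Xi^{1/2}Z$, the main term is $\langle Z,v(Z)\rangle$, with

$$
v_k=\Xi_k^{1/2}\sum_ic_i\psi'(\ell_i)\nabla_jx_{i,k}.
$$

Let $y_{ik}=\max_a|c_i|\,|\nabla_jx_{i,k}|$. We have $|\psi'|,|\psi''|\le1$ and $\partial\ell_i/\partial Z_l=\Xi_l^{1/2}x_{i,l}$. So Lemma 2 applies, conditionally on everything except $Z$, with

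$$
A_0^2=\sum_k\Xi_k\Big(\sum_iy_{ik}\Big)^2,\quad
A_1^2=\sum_k\Xi_k\Big(\sum_iy_{ik}|x_i|_\Xi\Big)^2,\quad
A_2=\sum_k\Xi_k\sum_iy_{ik}|x_{i,k}| .
$$

By Cauchy–Schwarz, $\sum_k\pi_k\big(\sum_i\|c_i\|_q^*\nu_k(i-j)\big)^2\le C\mathsf c^2$. Since $q'\ge2$, the inequalities of Minkowski and Hölder, with (16) and (17), give

$$
\|A_0\|_{q'}\le C\Theta^2\epsilon\,\mathsf c,\qquad\|A_1\|_{q'}+\|A_2\|_{q'}\le C\Theta^4\epsilon^2\mathsf c .
$$

Lemma 2 with exponent $L$, together with (5) applied conditionally, proves (20).

*Step 5: The fluctuation of $\Psi$.* Put $c_{u,i}=\sum_t\beta_{t-u}d_{i,t}$ and $J_u=\sum_ic_{u,i}\psi_i$. By rotation invariance, $\sum_iE[d_{i,t}\psi_i\mid\zeta]$ does not depend on $t$. Since $\beta$ sums to zero, $E[J_u\mid\zeta]=0$. This cancellation is the reason for the circular model and for Step 1.

By (6) and (13),

$$
\|c_{u,i}\|_m^*\le C\Theta(\bar\beta*\nu)(i-u),\qquad\sum_i\|\nabla_jc_{u,i}\|_m^*\le C\Theta(\bar\beta*\nu)(j-u).
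$$

Now $\nabla_jJ_u=\sum_i(\nabla_jc_{u,i})\psi_i+\sum_ic_{u,i}^{[j]}\nabla_j\psi_i$. Using (17), (20) and Young's inequality, we obtain $\sum_j(\|\nabla_jJ_u\|_{m/5}^*)^2\le C\Theta^{10}\chi^2|\bar\beta|^2$. Lemma 1(i) gives

$$
\|J_u\|_{m/5}^*\le C\Theta^5\sqrt L\,\chi|\bar\beta| .\tag{21}
$$

By (14),

$$
\nabla_j\Psi=\sum_iD_i^{[j]}\nabla_j\psi_i+T^{-1/2}\sum_iN_{ij}\psi_i+2T^{-1/2}\sum_u(\nabla_j\tilde Y_u)J_u .
$$

Each term has $\|\cdot\|_p^*$ norm at most $C\Theta^6\sqrt{L/T}\,\chi|\bar\beta|$. This follows from (15) and (20) for the first term, from (15) and (17) for the second, and from (21) for the third. A second use of Lemma 1(i) yields

$$
\|\Psi-E[\Psi\mid\zeta]\|_p^*\le C\Theta^6L\chi|\bar\beta| .\tag{22}
$$

*Step 6: The conditional mean.* The variable $\sigma_{0,u}$ is centered, and integration over $\omega_j$ annihilates $\mathcal P_j\sigma_{0,u}$. Hence $E[\sigma_{0,u}\Phi\mid\zeta]=\sum_jE[(\mathcal P_j\sigma_{0,u})\nabla_j\Phi\mid\zeta]$. Taking $\Phi=d_{0,t}\rho$ gives $T\,E[D_0\rho\mid\zeta]=\sqrt T\,E[S_1+S_2\mid\zeta]$, where

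$$
S_1=\sum_{j,t,u}\beta_{t-u}(\mathcal P_j\sigma_{0,u})(\nabla_jd_{0,t})\rho^{[j]},\qquad
S_2=\sum_jc_j\nabla_j\rho,\qquad
c_j=\sum_{t,u}\beta_{t-u}d_{0,t}\mathcal P_j\sigma_{0,u}.
$$

Let $\hat\beta_j=\sum_h|\beta_h|\nu(j-h)$. A shift by $v$ increases $|\cdot|_-$ at most by the factor $(1+|v|)^{1/2}$, so $|\hat\beta|_-\le C|\beta|_-$.

Since $|\rho|\le z_0^2+|x_0|_\Xi^2$, we have $\|\rho\|_{L,\zeta}\le CL|x_0|_\Xi^2$. By (13), (17) and (6),

$$
E\|S_1\|_{L,\zeta}\le C\Theta^6L\epsilon^2\sum_{j,t,u}|\beta_{t-u}|\,\delta(u-j)\min\{\delta(t),\delta(t-j)\}\le C\Theta^6L\epsilon^2\hat\beta_0 .
$$

For $S_2$, note that $\|c_j\|_{m/2}\le C\Theta^2\hat\beta_j$ and $\sum_j\hat\beta_j\nu_k(j)\le C(\hat\beta_0+\hat\beta_k)$. As $\sum_k\pi_k=1$ and $\pi_k\le(1+k)^{-1}$,

$$
\sum_k\pi_k\Big(\sum_j\hat\beta_j\nu_k(j)\Big)^2\le C|\beta|_-^2 .\tag{23}
$$

By (18), $\nabla_j\rho=-\frac12\psi_0^2\nabla_jz_0+\varrho_{0j}$. The sum $\sum_jc_j\nabla_jz_0$ is linear in $\zeta$, and $\psi_0^2\le|z_0|+|x_0|_\Xi$. Therefore

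$$
\|S_2\|_{L,\zeta}\le CL\,|x_0|_\Xi\Big|\sum_jc_j\nabla_jx_0\Big|_\Xi+\sum_j|c_j|\,\|\varrho_{0j}\|_{L,\zeta}.
$$

By (16), (17), (19) and (23), the expectation of the right side is at most $C\Theta^6L\epsilon^2|\beta|_-$. Minkowski's inequality and (5) now give

$$
\|T\,E[D_0\rho\mid\zeta]\|_p^*\le C\Theta^6L\sqrt T\epsilon^2\max_a|\beta|_- .
$$

Together with (12) and (22), this proves (10). ∎

**Proof of Theorem 1.** Let $N$ be a centered Gaussian sequence with covariance $\Pi$, and let $B$ be a standard Brownian motion in $\mathbb R^{H+1}$. Take them independent of each other and of $(e_t)$. Put

$$
U=(V_h+N_h)_{h\le H},\qquad\zeta_s=\Lambda^{-1/2}B_s,\qquad\eta_s=s\Lambda^{-1}U+\zeta_s .
$$

The Brownian bridge of $B$ on $[0,s]$ is independent of $(U,B_s)$. Hence $E[U\mid\eta_r,\,r\le s]=E[U\mid\eta_s]$. By Lévy's characterization,

$$
B'_s=\Lambda^{1/2}\eta_s-\int_0^s\Lambda^{-1/2}E[U\mid\eta_r]\,dr
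$$

is a standard Brownian motion. Let $\Gamma_s=(K^{-1}+s\Lambda^{-1})^{-1}=KR_s\Lambda$. Since $\frac d{ds}\Gamma_s=-\Gamma_s\Lambda^{-1}\Gamma_s$,

$$
G'=\int_0^\infty\Gamma_s\Lambda^{-1/2}\,dB'_s\sim\mathcal N(0,K).
$$

Extend $G'$ to a Gaussian sequence with covariance $\Sigma+\Pi$, and put $G=(I-\Pi)G'$. Then $G$ has covariance $\Sigma$. The construction involves neither $m$ nor $\mathcal A$.

First let $\mathcal A\subset\mathbb R^{H+1}$. We have $U-\Gamma_s\eta_s=\Gamma_sK^{-1}(U-K\zeta_s)$ and

$$
d(\Gamma_s\eta_s)=\Gamma_s\Lambda^{-1}E[U-\Gamma_s\eta_s\mid\eta_s]\,ds+\Gamma_s\Lambda^{-1/2}dB'_s .
$$

With $s_*=T/L^2$ and the vectors of Lemma 5, it follows that

$$
\begin{aligned}
\langle a,U-G'\rangle={}&\int_0^{s_*}E[\langle b_s,U-K\zeta_s\rangle\mid\eta_s]\,ds+\langle c_{s_*},U\rangle\\
&-\langle a,\Gamma_{s_*}\zeta_{s_*}\rangle-\int_{s_*}^\infty\langle a,\Gamma_s\Lambda^{-1/2}dB'_s\rangle .
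\end{aligned}\tag{24}
$$

Each of the last two terms is Gaussian, with variance at most $\langle a,\Gamma_{s_*}a\rangle\le|a|_+^2/s_*$. By Lemmas 1(ii) and 5, $\|\langle c_{s_*},U\rangle\|_p^*\le CL\Theta^2s_*^{-1/2}|\mathcal A|_+$. These three terms thus contribute at most $C\Theta^2L^2T^{-1/2}|\mathcal A|_+$.

For the first integral, restrict $N$ to $h\le H$ and write $U-K\zeta_s=(V-\Sigma\zeta_s)+(N-\Pi\zeta_s)$. The second bracket is jointly Gaussian with $s\Lambda^{-1}N+\zeta_s$ and uncorrelated with it. It is therefore independent of $\eta_s$, and its conditional mean vanishes. Further, $\eta_s$ arises from $s\Lambda^{-1}V+\zeta_s$ by adding independent noise. By Jensen's inequality, Lemma 6 applies to the first bracket. With Lemma 5, the integral has $\|\cdot\|_p^*$ norm at most

$$
\frac{C\Theta^6L^2}{\sqrt T}|\mathcal A|_+\int_0^{s_*}\Big(\frac1{1+s}+\frac{L^2}{\sqrt{Ts}}\Big)ds\le\frac{C\Theta^6L^3}{\sqrt T}|\mathcal A|_+ .
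$$

So $\|\langle a,U-G'\rangle\|_p^*$ obeys the bound in (2).

For general $\mathcal A$, put $a'=(I-\Pi)a$. By Lemma 3(ii), $|\overline{a'}|_+\le C|\mathcal A|_+$. Since $\langle a',N\rangle=0$,

$$
\begin{aligned}
\langle a,W-G\rangle={}&\langle\Pi a,W\rangle+\Big(\langle a',W\rangle-\sum_{h\le H}a'_hV_h\Big)\\
&+\sum_{h\le H}a'_h(U_h-G'_h)+\sum_{h>H}a'_h(N_h-G'_h).
\end{aligned}
$$

Lemma 3(iii), applied to a basis of $\ker\Sigma$, bounds the first term. Lemma 4(i) bounds the second, and the third has just been treated. The fourth is a difference of two Gaussian variables with variances at most $C|\mathcal A|_+^2/T$, so (5) applies. ∎

**Proof of Theorem 2.** (i) We have

$$
F_T(\lambda)=\frac\lambda{2\pi}\widehat\gamma(0)+\frac1\pi\sum_{h\ge1}\frac{\sin h\lambda}h\widehat\gamma(h),
$$

and hence $\sup|EF_T-F|\le C/T$. Theorem 1 covers the term $h=0$ directly. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$ is at most twice its maximum on a grid of mesh $1/n$. Apply Theorem 1 to $a_h=\sin(h\lambda)/h$, $1\le h<T$, with $\lambda$ on a grid of mesh $1/T$. Here $|\mathcal A|_+^2\le C\log T$.

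The part of $\mathbb G$ with $2^jT\le h<2^{j+1}T$ has variance at most $C2^{-j}/T$. By the same discretization, its supremum has $L^p$ norm at most $C\{(m+\log T+j)2^{-j}/T\}^{1/2}$. Summing over $j\ge0$ proves the bound for $\mathcal E_T$.

For $1\le h<T$, the coefficient of $\widehat\gamma(h)$ in $\frac{2\pi}T\sum_{j=1}^kI_T(\lambda_j)-F_T(\lambda_k)$ is

$$
\frac{\sin h\lambda_k}T\Big(\cot\frac{\pi h}T-\frac T{\pi h}\Big)+\frac{\cos h\lambda_k-1}T=O\Big(\frac1{T-h}\Big).
$$

The coefficient of $\widehat\gamma(0)$ is zero. This difference is thus a quadratic form with mean $O(1/T)$ and $|\bar A|\le C\sqrt{\log T}/T$. Also $2\pi\sum_{j\le k}f(\lambda_j)=TF(\lambda_k)+O(1)$, since $f$ is Lipschitz. Lemma 1(ii) transfers the bound to $\mathcal E_T'$.

(ii) Fix $\varepsilon>0$ and let $\ell=2\pi\lceil\varepsilon\log T\rceil/T$. Consider the intervals $J=[(j-1)\ell,j\ell]$ contained in $[0,\pi]$. The increment of $\mathbb G$ over $J$ is $\langle a^J,G\rangle$, where $\max_h|a^J_h|\le\ell$. By Parseval's identity, $|a^J|^2\le C\ell$, and $|a^J-a^{J'}|^2\ge c\ell$ for $J\ne J'$. Since $\ker\Sigma\subset\ell^1$, we have $|\Pi a^J|\le C\ell$. By Lemma 3(ii), distinct increments are at least $c\sqrt\ell$ apart in $L^2$ for large $T$.

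By Sudakov's inequality, their minimum has expectation at most $-c\sqrt{\ell\log T}$. By the Gaussian Poincaré inequality, its variance is at most $C\ell$. So with probability tending to one, some increment is below $-c_1\sqrt{\ell\log T}$, where $c_1$ does not depend on $\varepsilon$. As $I_T\ge0$, on this event

$$
2\min\{\mathcal E_T,\mathcal E_T'\}\ge c_1\sqrt{T\ell\log T}-T\ell\sup f .
$$

For small $\varepsilon$ the right side exceeds $c\log T$. ∎

The remaining proofs use two published facts. Let $\xi,\xi'$ be centered Gaussian vectors in $\mathbb R^n$, $n\ge2$, with $\mathrm{Var}\,\xi_j\ge c$ for all $j$. Suppose their covariances differ entrywise by at most $\varepsilon$. Then, for all $x$ and all $t>0$,

$$
P\big(x<\max_j|\xi_j|\le x+t\big)\le Ct\sqrt{\log n},\tag{25}
$$

$$
\big|P(\max_j|\xi_j|\le x)-P(\max_j|\xi_j'|\le x)\big|\le C\sqrt\varepsilon\log n .\tag{26}
$$

The first is Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). The second is Proposition 2.1 of Chernozhukov et al. (2022).

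**Proof of Theorem 3.** Apply Theorem 1 to the sequences $a_h=M^{-1}w(h/M)\cos h\lambda$, halved at $h=0$, with $M<T$ and $\lambda$ on a grid of mesh $1/T$. Then $\bar a_h\le C/(1+h)$ and $|\mathcal A|_+^2\le C\log T$, which proves (3). If we use $M^{-1/2}$ in place of $M^{-1}$ and restrict to $M\le M_+$, then $|\mathcal A|_+^2\le CM_+$. This gives

$$
\Big\|\max_{M\le M_+}\Delta_M\Big\|_p\le C\Theta^6(m+\log T)^3\sqrt{M_+/T}.\tag{27}
$$

We next show that, uniformly in $\lambda$ and $\lambda'$,

$$
\mathrm{Cov}\big(\xi_M(\lambda),\xi_{M'}(\lambda')\big)=f(\lambda)f(\lambda')\,\mathrm{Cov}\big(\xi^*_M(\lambda),\xi^*_{M'}(\lambda')\big)+O\big((MM')^{-1/2}\big).\tag{28}
$$

Let $\phi$ have Fourier coefficients $(2\pi)^{-1}M^{-1/2}w(h/M)\cos h\lambda$, $h\in\mathbb Z$. Define $\tilde\phi$ in the same way from $M'$ and $\lambda'$. By Lemma 3(i), $\sum_{h,k}|\kappa(h,k)|<\infty$, so the left side of (28) is $4\pi\int f^2\phi\tilde\phi+O((MM')^{-1/2})$. The covariance on the right is $4\pi\int\phi\tilde\phi$.

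The $h$-th Fourier coefficient of $(f-f(\lambda))\phi$ is

$$
\frac1{4\pi^2\sqrt M}\sum_j\gamma(j)\Big\{w\Big(\frac{h-j}M\Big)-w\Big(\frac hM\Big)\Big\}\cos((h-j)\lambda).
$$

Since $w$ has bounded variation and $\sum_j|j\gamma(j)|<\infty$, these coefficients have $\ell^1$ norm $O(M^{-1/2})$. The coefficients of $\phi$ and $f\phi$ are uniformly $O(M^{-1/2})$. The corresponding bounds hold for $\tilde\phi$, and Parseval's identity proves (28).

We have $\max(|\cos x|,|\cos2x|)\ge1/2$, and $w\ge1/2$ near zero. Hence $\mathrm{Var}\,\xi_M^*(\lambda)\ge c$. By (28), also $\mathrm{Var}\,\xi_M(\lambda)\ge c$ for $M\ge C$. By (25) and Markov's inequality, the left side of (4) is at most $Ct\sqrt{\log T}+(\|\Delta_M\|_p/t)^p$. Insert (27) with $M_+=M$ and balance the two terms. ∎

**Proof of Theorem 4.** Let $f_M=E\widehat f_M$. Then $\sup|f_M-f|\le C/M$, so $c\le f_M\le C$ for large $T$. Also $q^*=O(\sqrt{\log T})$, so $q^*\sqrt{M_+/T}<1$ eventually. The coverage event is then $\{\mathcal S\le q^*\}$, where

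$$
\mathcal S=\max_{M\in\mathcal M}\sup_\lambda\sqrt{T/M}\,\big|\widehat f_M(\lambda)/f_M(\lambda)-1\big| .
$$

By Bernstein's inequality, restricting $\lambda$ to a grid of mesh $T^{-2}$ changes $\mathcal S$ by a factor $1+O(1/T)$. The same is true of the maximum in Step 2 of Section 4.

On this grid, (25), (27) and Markov's inequality allow us to replace $\mathcal S$ by $\max|\xi_M/f_M|$. The error in distribution is $O((M_+\log^7T/T)^{m/(2m+12)})$. By (28), the covariances of $\xi_M/f_M$ and $\xi_M^*$ differ by $O(1/M_-)$. So (26) replaces one by the other with error $O(\log T/\sqrt{M_-})$.

The Gaussian maxima are $O(\sqrt{\log T})$ outside an event of probability $1/T$. By (25), a factor $1+O(\varepsilon)$ therefore changes their distribution functions by $O(\varepsilon\log T+1/T)$. This accounts for the discretization and proves the first claim.

If $|1-w(u)|\le Cu^2$, then $\sum_hh^2|\gamma(h)|<\infty$ gives $\sup|f_M-f|\le C(M^{-2}+T^{-1})$. Replacing $f_M$ by $f$ then changes $\mathcal S$ by at most $C(\mathcal S/M_-+\sqrt TM_-^{-5/2}+T^{-1/2})$. Another use of (25) proves the second claim. ∎
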